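# On-Average KL-Privacy and Generalization through a Single Odds Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lei and Fienberg showed that On-Average KL-Privacy is equivalent to on-average generalization for algorithms that sample from a Gibbs distribution. We prove their theorem from one pointwise identity. Draw one output from each of two adjacent data sets. By Bayes' rule in odds form, the two privacy losses have the same sum as the two test-minus-training losses, and taking the expectation gives the theorem. The argument needs no ghost data set, no expected log-partition function and no auxiliary information measure. It covers improper priors, losses of either sign and infinite values without separate cases.

**Keywords:** differential privacy, generalization, stability, posterior sampling, odds ratio

## 1 Introduction

An algorithm that releases a hypothesis learned from sensitive data should reveal little about any one record, and it should not overfit. Wang, Lei and Fienberg [9, Theorem 4] found that for posterior sampling the average versions of these two requirements coincide.

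One requirement concerns the output density and the other concerns the loss. A prior and a normalization constant stand between the two. The original proof carries the logarithm of this constant through a chain of expectations until it cancels, although the hypotheses do not make it integrable. This suggests a question:

- Can the prior and the normalization constant be removed before any expectation is taken?

They can, if we draw a second output. Neither of them appears in the odds ratio of two outputs under two data sets, and the theorem is the expected logarithm of that ratio.

**Related work:** The closest result is Theorem 4 of Aminian, Bu, Toni, Rodrigues and Wornell [2]. It expresses the generalization error of the Gibbs algorithm through the symmetrized KL divergence of Jeffreys [5] between adjacent posteriors, so the idea of using both directions of the divergence is already there. Other exact formulas appear in [1, 8], and [6] uses the KL divergence between adjacent posteriors to obtain upper bounds. Section 4 compares the approaches.

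Our ingredients are classical. Exchanging a training point with a test point is standard in stability theory [3]. The invariance of the odds ratio goes back to Cornfield [4], and the exchange algorithm of Murray, Ghahramani and MacKay [7] uses an extra draw to cancel normalization constants. We claim only the short proof obtained by combining them.

## 2 Symbols and Notation

Let $\ell(z,h)\in(-\infty,\infty]$ be the loss of hypothesis $h\in\mathcal H$ on data point $z\in\mathcal Z$, and let $r(h)\in(-\infty,\infty]$ be a regularizer. Both are measurable. On a data set $Z=(z_1,\dots,z_n)$, the algorithm $\mathcal A$ draws its output from a density $p_Z$ with respect to a fixed $\sigma$-finite measure on $\mathcal H$.

Throughout, $z_1,\dots,z_n,z$ are iid from $\mathcal D$, and $Z'=(z,z_2,\dots,z_n)$. Given these points, $h\sim\mathcal A(Z)$. The risk and the empirical risk are
$$R(h)=\mathbb E_{z\sim\mathcal D}\,\ell(z,h),\qquad \hat R(h,Z)=\frac1n\sum_{i=1}^n\ell(z_i,h).$$

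Expectations are taken under the joint law and may be infinite. Generalization error has a meaning only when its defining difference does. We therefore understand that $\mathbb E\,\ell(z,h)$ and $\mathbb E\,\ell(z_i,h)$ exist and are not the same infinity. This convention is implicit in [9]; see also Remark 3.

KL divergences need no such convention. The privacy loss $L=\log(p_Z(h)/p_{Z'}(h))$ always has an expectation, because its negative part satisfies $\mathbb EL^-\le\mathbb Ee^{-L}\le1$.

## 3 Main Results

We recall the two notions from [9].

**Definition 1 (On-Average KL-Privacy).** $\mathcal A$ is $\epsilon$-On-Average KL-private for $\mathcal D$ if $\mathbb E\,D_{\rm KL}(\mathcal A(Z)\|\mathcal A(Z'))\le\epsilon$.

**Definition 2 (On-Average Generalization).** $\mathcal A$ has on-average generalization error $\epsilon$ if $|\mathbb ER(h)-\mathbb E\hat R(h,Z)|\le\epsilon$.

### 3.1 The equivalence and its proof

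**Theorem 3 (Wang, Lei and Fienberg).** *Let $\ell(z,h)=-\log p(z|h)$, and suppose that for every $Z$*
$$p_Z(h)\ \propto\ \exp\Big(-\sum_{i=1}^n\ell(z_i,h)-r(h)\Big)=e^{-r(h)}\prod_{i=1}^n p(z_i|h)$$
*defines a probability density. Then*
$$\mathbb E\,D_{\rm KL}(\mathcal A(Z)\|\mathcal A(Z'))=\mathbb ER(h)-\mathbb E\hat R(h,Z).\tag{1}$$
*Since the left side is nonnegative, $\mathcal A$ is $\epsilon$-On-Average KL-private if and only if it has on-average generalization error $\epsilon$.*

*Proof.* Given the data, draw $h\sim\mathcal A(Z)$ and $h'\sim\mathcal A(Z')$ independently. In the odds ratio $p_Z(h)p_{Z'}(h')\big/\big(p_{Z'}(h)p_Z(h')\big)$, every factor cancels except the likelihoods of $z_1$ and $z$. Taking logarithms, almost surely
$$\underbrace{\log\frac{p_Z(h)}{p_{Z'}(h)}}_{L}+\log\frac{p_{Z'}(h')}{p_Z(h')}\;=\;\underbrace{\big[\ell(z,h)-\ell(z_1,h)\big]}_{G}+\big[\ell(z_1,h')-\ell(z,h')\big].\tag{2}$$
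Exchanging $(z_1,h)$ with $(z,h')$ preserves the joint law and exchanges the two terms on each side. Hence $2\,\mathbb EL=2\,\mathbb EG$.

By definition, $\mathbb EL$ is the left side of (1). Also $\mathbb EG$ is the right side, because $z$ is independent of $h$ and $\mathcal A$ ignores the order of $z_1,\dots,z_n$. ∎

*Remark 1 (Infinite values).* The numerator of the odds ratio is almost surely positive. So the cancelled factors are nonzero, and (2) holds in $(-\infty,\infty]$ even if some likelihoods vanish. On each side we add two variables with the same law, whose common expectation exists by Section 2. The expression $\infty-\infty$ therefore never arises.

*Remark 2 (Other losses and temperatures).* The proof does not use that $p(\cdot|h)$ or $e^{-r}$ integrates to one, so it applies to any loss and to improper priors. The choice $n=1$ covers a structured loss on a whole data set. If $\mathcal A$ samples using $\gamma\ell$ with $\gamma>0$, the right side of (1) is multiplied by $\gamma$.

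*Remark 3 (Meaning of the expectations).* One might read $\mathbb ER(h)$ only as an iterated integral, without asking that $\ell(z,h)$ have an expectation. For losses bounded below this changes nothing, by Tonelli's theorem. For general losses it makes the theorem false, as Example 2 in the Appendix shows.

### 3.2 Small group privacy

The same identity gives the group privacy formula, which has a separate recursive proof in [9, Lemma 6].

**Corollary 4.** *In the setting of Theorem 3, let $Z^{(k)}$ be $Z$ with its first $k\le n$ entries replaced by fresh draws from $\mathcal D$. Then*
$$\mathbb E\,D_{\rm KL}(\mathcal A(Z)\|\mathcal A(Z^{(k)}))=k\;\mathbb E\,D_{\rm KL}(\mathcal A(Z)\|\mathcal A(Z')).$$

The proof is in the Appendix.

## 4 Connections to Other Proofs

Write $K(Z)$ for the normalization constant of $p_Z$.

**The ghost sample proof.** The argument in [9] introduces $n$ ghost points and splits the generalization error into $n$ terms. In each term it adds and subtracts the other losses and the regularizer, and converts the result to log-densities. It then discards a difference of the form $\log K(Z)-\log K(Z')$ as having mean zero.

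That last step needs an integrability argument, which is not given. In Example 1 of the Appendix, the hypotheses hold and this difference has no mean. Identity (2) replaces the whole chain and needs no such argument.

**Whole-sample formulas.** Aminian et al. [1], [2, Theorem 1] identify the generalization error, up to the temperature, with the sum of the mutual and lautum information between sample and output. Their proof cancels the expected log-prior and the expected log-partition function. Perlaza and Zou [8, Corollary 15] use their method of gaps to express the same error through the KL divergence between posteriors on two independent data sets. Both formulas concern the whole sample, so a further step is needed to reach Definition 1.

**The symmetrized divergence.** For nonnegative losses, Theorem 4 of [2] is equivalent to (1) by exchangeability. It is also the nearest relative of our proof, since averaging the left side of (2) with the data held fixed gives the Jeffreys divergence between $\mathcal A(Z)$ and $\mathcal A(Z')$.

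A derivation through that divergence first evaluates it for fixed data, and then averages the resulting posterior expectations and matches them to the risks. Identity (2) shows that the two sides already agree as random variables, so the intermediate divergence can be skipped and one expectation suffices. This is a smaller saving than over the other two routes. Our comparison here is with the method that the statement in [2] indicates; we have not made a line-by-line comparison with the proof in its appendix.

## 5 Conclusion

For posterior sampling, the equivalence of On-Average KL-Privacy and generalization follows from Bayes' rule in odds form and one exchange of identically distributed variables. The prior and the normalization constant cancel algebraically, so nothing about their moments has to be assumed or proved.

## A Proofs of technical results

The proof of Theorem 3 uses nothing from this appendix.

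*Proof of Corollary 4.* Call the fresh draws $z_1',\dots,z_k'$. Repeat the proof of Theorem 3 with $Z^{(k)}$ in place of $Z'$, exchanging all $k$ pairs of points together with the two outputs. Now
$$G=\sum_{i=1}^k\big[\ell(z_i',h)-\ell(z_i,h)\big],$$
and the expectation of each summand is the common value in (1). ∎

**Example 1 (The log-partition functions need not cancel in expectation).** Take $n=1$, $\mathcal Z=\mathcal H=\mathbb R$, $\ell(z,h)=2|z-h|$ and $r(h)=|h|$. Let $\mathcal D$ be the Cauchy distribution. The triangle inequality gives
$$\tfrac23e^{-|z|}\le K(z)=\int e^{-2|u|-|z+u|}\,du\le2e^{-|z|},\qquad p_z(z+u)\le\tfrac32e^{-|u|}.$$
So the expected training loss is finite, while $R\equiv\infty$. Theorem 3 applies, and both sides of (1) equal $+\infty$. However, $\log K(z_1)-\log K(z)$ is within $\log 3$ of $|z|-|z_1|$, which has no expectation.

**Example 2 (Iterated integrals do not suffice).** Take $n=1$ and $\mathcal Z=\mathcal H=\{1,2,\dots\}$, with counting measure on $\mathcal H$ and $\mathcal D(j)=2^{-j}$. Put $a_k=4^{k^2}$, $b_k=(2^{k+2}-8)a_k$, $r(k)=-a_k$ and
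$$\ell(j,k)=\begin{cases}2a_k,&j<k,\\-b_k,&j=k+1,\\0,&\text{otherwise.}\end{cases}$$
For every $k$,
$$R(k)=2a_k(1-2^{1-k})-2^{-k-1}b_k=0.$$

We have $e^{a_j}\le K(j)<\infty$, and $a_{j-1}+b_{j-1}\le a_j/2$ for $j\ge2$. Consequently
$$p_j(k)\le e^{-a_j/2}\quad(k<j),\qquad p_j(k)\le e^{-a_k}\quad(k>j),\qquad p_j(j)\ge\tfrac12.$$
Given $z_1=j$, the mean absolute training loss is at most $a_je^{-a_j/2}+\sum_k2a_ke^{-a_k}$, which is bounded in $j$. Thus the right side of (1), read as an iterated integral, is finite.

For the left side, apply $s\log(s/t)\ge-t$ to the terms with $k\ne j$. For $j\ge2$ this gives
$$D_{\rm KL}(p_j\|p_1)\ \ge\ p_j(j)\log\frac{p_j(j)}{p_1(j)}-1\ \ge\ \frac{a_j-\log2}{2}-1.$$
The event $(z_1,z)=(j,1)$ has probability $2^{-j-1}$, so the left side of (1) is infinite.

This loss can be realized as a negative log-likelihood. Give the point $j$ base mass $2^{-j-1}e^{-a_j}$, so that $e^{-\ell(\cdot,k)}$ has total mass at most $1/2$. Assign the remaining mass to a new point $-k$ of $\mathcal D$-probability zero. The posterior given $-k$ is the point mass at $k$, and none of the quantities above changes.
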